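\documentclass[a4paper,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{definition}{\indent Definition}[section]
\newtheorem{remark}{\indent Remark}[section]

\begin{document}
\title{A short proof of the sufficient time headway bound for CACC and CACC+ platoons with communication delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a homogeneous vehicle platoon under a linear constant time headway control law with positive gains, an uncertain first-order actuation lag in $(0,\tau_0]$, and a constant communication delay $\ell$. Ma, Pagilla and Darbha proved that robust string stability, in the frequency-domain sense, requires an acceleration gain $k_a<1$, and that it can then be achieved at any time headway above both $2(\tau_0+k_a\ell)/(1+k_a)$ and $\ell/2$. We give a short proof of their theorem. We compare the numerator and the denominator of the error propagation transfer function with one delay-free polynomial. For a suitable velocity gain, both comparisons involve only the fourth power of the frequency, so it remains only to compare two constants. The proof has no case distinctions and no analysis of feasible gain regions. It gives explicit gains and dispenses with the condition involving $\ell/2$. The corresponding theorem for several predecessors with identical gains follows by rescaling.
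\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicles} that follow a constant time headway policy (CTHP) keep a gap that grows linearly with speed, with a slope $h_w$ called the time headway. A small headway raises the capacity of the road, but if it is too small, spacing errors grow from one vehicle to the next. Vehicle-to-vehicle (V2V) communication eases this limit. In Cooperative Adaptive Cruise Control (CACC), a vehicle adds the transmitted acceleration of its predecessor to the onboard measurements used in Adaptive Cruise Control (ACC). In CACC+, it uses data from several predecessors.

For ACC with an actuation lag of at most $\tau_0$, the classical requirement is $h_w\ge2\tau_0$~\cite{swaroop}. Darbha, Konduri and Pagilla~\cite{dkp} showed that ideal communication with an acceleration gain $k_a\in(0,1)$ lowers this threshold to $2\tau_0/(1+k_a)$. Delayed communication has been studied for related control laws in, e.g.,~\cite{ge,abolfazli}. The work closest to ours is that of Ma, Pagilla and Darbha~\cite{mpd}, who added a communication delay $\ell$ to the setting of~\cite{dkp}. Their main theorem \cite[Theorem 3.1]{mpd} says that $k_a<1$ is necessary for robust string stability of CACC, and that for each $k_a\in(0,1)$ suitable velocity and position gains exist whenever
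\begin{equation}\label{eq:old}
h_w=\max\left\{\frac{2(\tau_0+k_a\ell)}{1+k_a},\frac{\ell}{2}\right\}(1+\eta),\quad \eta>0.
\end{equation}
Their Theorem 3.2 is the counterpart for CACC+.

The proof in~\cite{mpd} is the only earlier one known to us. It treats $k_a>1$ and $k_a=1$ by different arguments and refers to earlier work for $\ell=0$. For sufficiency, it derives two coupled inequalities in the gains, turns them into two planar regions, and solves a linear system to decide when the regions meet. A later paper by the same authors, on pure actuation delay, also uses two cases and an intersection of two regions~\cite{mpd2}.

Here we show that these steps can be avoided. The contributions are the following:
\begin{itemize}
\item The CACC theorem is proved for all $\ell\ge0$ from one evaluation of the transfer function (necessity) and two elementary estimates (sufficiency). The only outside result used is the Routh--Hurwitz test for a cubic.
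\item The gains are explicit, and the term $\ell/2$ in~\eqref{eq:old} is not needed. The same gains work for every smaller delay, which gives the CACC+ theorem directly.
\end{itemize}

Section~\ref{sec:prelim} fixes the model and the definitions. Section~\ref{sec:main} states and proves the two theorems and compares the proofs with earlier ones. Section~\ref{sec:num} evaluates the gains in examples, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}
We use the model and notation of~\cite{mpd}. A leader, numbered $0$, is followed by identical vehicles $i=1,\dots,N$. The position $x_i$, velocity $v_i$, acceleration $a_i$ and control input $u_i$ of a follower obey
\begin{equation}\label{eq:model}
\dot x_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i+a_i=u_i.
\end{equation}
The actuation lag $\tau$ is known only to lie in $(0,\tau_0]$. Throughout, $\tau_0>0$, the communication delay $\ell\ge0$ is constant, and the time headway $h_w$ and the gains $k_a,k_v,k_p$ are positive.

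\begin{definition}[spacing error]
For a standstill distance $d$, the spacing error of vehicle $i$ is
\[
\delta_i(t)=x_i(t)-x_{i-1}(t)+d+h_wv_i(t).
\]
\end{definition}

\begin{definition}[robust string stability~\cite{dkp,mpd}]
Suppose that $\delta_i(s)=H(s;\tau)\delta_{i-1}(s)$. The platoon is robustly string stable if, for every $\tau\in(0,\tau_0]$, the closed-loop characteristic polynomial of a follower is Hurwitz (internal stability) and
\[
\|H(j\omega;\tau)\|_\infty:=\sup_{\omega\ge0}|H(j\omega;\tau)|\le1.
\]
\end{definition}

When $\delta_i(s)=\sum_{q=1}^rH_q(s;\tau)\delta_{i-q}(s)$, we follow~\cite{mpd} in using the criterion
\begin{equation}\label{eq:crit}
\max_{1\le q\le r}\|H_q(j\omega;\tau)\|_\infty\le\frac1r
\quad\text{for all }\tau\in(0,\tau_0].
\end{equation}
It implies the string stability condition $\sum_q\|H_q\|_\infty\le1$ of~\cite{dkp,vegamoor}. Like the two theorems of~\cite{mpd}, our statements concern these frequency-domain conditions.

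We also recall the Routh--Hurwitz test: a cubic $\tau s^3+s^2+c_1s+c_0$ with positive coefficients is Hurwitz if and only if $c_1>\tau c_0$.

\section{Main Results}\label{sec:main}
We begin with one predecessor, which is where all the work lies, and then pass to $r$ predecessors.

\subsection{CACC with Communication Delay}
The CACC law is
\begin{equation}\label{eq:law}
u_i(t)=k_aa_{i-1}(t-\ell)-k_v\big(v_i(t)-v_{i-1}(t)\big)-k_p\delta_i(t).
\end{equation}
For deviations from steady motion, \eqref{eq:model} and \eqref{eq:law} give $\mathcal D_1(s)x_i(s)=\mathcal N_1(s)x_{i-1}(s)$, where
\begin{align*}
\mathcal N_1(s)&=k_as^2e^{-\ell s}+k_vs+k_p,\\
\mathcal D_1(s)&=\tau s^3+s^2+(k_v+h_wk_p)s+k_p.
\end{align*}
The errors $\delta_i(s)=(1+h_ws)x_i(s)-x_{i-1}(s)$ inherit this relation, so
\begin{equation}\label{eq:prop}
\delta_i(s)=H_1(s;\tau)\delta_{i-1}(s),\qquad H_1=\mathcal N_1/\mathcal D_1.
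\end{equation}

\begin{theorem}\label{thm:cacc}
Consider the platoon~\eqref{eq:prop}.
\begin{enumerate}[(a)]
\item If $\|H_1(j\omega;\tau)\|_\infty\le1$ for all $\tau\in(0,\tau_0]$, then $k_a\in(0,1)$.
\item Let $k_a\in(0,1)$ and
\begin{equation}\label{eq:h}
h_w>h_*:=\frac{2(\tau_0+k_a\ell)}{1+k_a}.
\end{equation}
Then there are gains $k_v,k_p>0$ that make the platoon robustly string stable. One may take any positive gains with
\begin{equation}\label{eq:gains}
k_v=\frac{1-k_a}{h_w},\quad
k_ak_p\ell^2\le(1-k_a^2)\Big(1-\frac{h_*}{h_w}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Every headway of the form~\eqref{eq:old} satisfies~\eqref{eq:h}, so this statement contains \cite[Theorem 3.1]{mpd}.

\begin{IEEEproof}
On the imaginary axis $s=j\omega$, $\omega\ge0$, we have
\begin{align*}
\mathcal N_1&=k_p+jk_v\omega-k_a\omega^2e^{-j\omega\ell},\\
\mathcal D_1&=k_p-\omega^2+j\omega(k_v+z),\qquad z:=h_wk_p-\tau\omega^2.
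\end{align*}

\noindent(a) Suppose that $k_a\ge1$. There are arbitrarily large $\omega$ with $e^{-j\omega\ell}=1$. Take one so large that $\omega^2>k_p$ and $\tau:=(k_v+h_wk_p)/\omega^2\le\tau_0$. For this $\omega$ and $\tau$, the number $\mathcal D_1$ is real, while $\mathcal N_1$ has imaginary part $k_v\omega\ne0$. Hence
\[
|\mathcal N_1|>k_a\omega^2-k_p\ge\omega^2-k_p=|\mathcal D_1|>0,
\]
which contradicts the hypothesis.

\smallskip
\noindent(b) The right side of the inequality in~\eqref{eq:gains} is positive, so every small $k_p>0$ satisfies it. Our choice of $k_v$ gives $(1-k_a^2)h_*/h_w=2k_v(\tau_0+k_a\ell)$, so that inequality reads
\begin{equation}\label{eq:const}
k_a\ell(2k_v+k_p\ell)\le1-k_a^2-2k_v\tau_0.
\end{equation}

Fix $\tau\in(0,\tau_0]$ and $\omega\ge0$. We compare both $\mathcal N_1$ and $\mathcal D_1$ with the delay-free numerator
\[
\mathcal N_0:=k_p+jk_v\omega-k_a\omega^2.
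\]
The delay only rotates the last term, so it changes only the cross term of the squared modulus. Since $\sin\theta\le\theta$ and $1-\cos\theta\le\theta^2/2$ for $\theta\ge0$,
\begin{align}
|\mathcal N_1|^2-|\mathcal N_0|^2
&=2k_a\omega^2\big[k_v\omega\sin\omega\ell+k_p(1-\cos\omega\ell)\big]\nonumber\\
&\le k_a\ell(2k_v+k_p\ell)\,\omega^4.\label{eq:num}
\end{align}
For the denominator, $(k_v+z)^2\ge k_v^2+2k_vz$ gives
\begin{align}
&|\mathcal D_1|^2-|\mathcal N_0|^2\nonumber\\
&\quad\ge(k_p-\omega^2)^2-(k_p-k_a\omega^2)^2+2k_vz\omega^2\nonumber\\
&\quad=2k_p(k_a+h_wk_v-1)\,\omega^2+(1-k_a^2-2k_v\tau)\,\omega^4\nonumber\\
&\quad\ge(1-k_a^2-2k_v\tau_0)\,\omega^4,\label{eq:den}
\end{align}
because $k_a+h_wk_v=1$ and $\tau\le\tau_0$. Now \eqref{eq:const}, \eqref{eq:num} and \eqref{eq:den} yield $|\mathcal N_1|\le|\mathcal D_1|$.

Lastly, $k_a<1$ gives $h_w>h_*>\tau_0\ge\tau$. Thus $k_v+h_wk_p>\tau k_p$, and $\mathcal D_1(s)$ is Hurwitz.
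\end{IEEEproof}

The next two remarks explain the choice of $k_v$ and relate the argument to earlier work.

\begin{remark}
\emph{The velocity gain}: Suppose that two consecutive vehicles have the same constant acceleration $\alpha$ and that $\delta_i$ is constant. Then $v_{i-1}-v_i=h_w\alpha$, and \eqref{eq:law} becomes
\[
k_p\delta_i=(k_a+h_wk_v-1)\alpha.
\]
So the gain that cancels the $\omega^2$ term in~\eqref{eq:den} is the one that leaves no spacing error under steady acceleration. For $k_a=0$ it is the gain $k_v=1/h_w$ of the classical ACC law~\cite{ioannou,swaroop}. Exact tuning is not essential: under the hypotheses of part (b), the proof applies unchanged to all positive gains that satisfy $k_a+h_wk_v\ge1$ and~\eqref{eq:const}.
\end{remark}

\begin{remark}
\emph{Comparison with earlier proofs}:
\begin{itemize}
\item In part (a), the test frequency and lag are those used in~\cite{mpd} for $k_a>1$ and $\ell>0$. The observation added here is that the imaginary part of $\mathcal N_1$ alone makes the inequality strict. The same test therefore settles $k_a=1$, and it applies equally when $\ell=0$.
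\item In part (b), the bounds on the sine and cosine are also taken from~\cite{mpd}. The difference lies in what is discarded from $|\mathcal D_1|^2$. The proof in~\cite{mpd} discards $\tau^2\omega^6$ and keeps $h_w^2k_p^2\omega^2-2\tau h_wk_p\omega^4$. These two terms tie $k_p$ to $k_v$ in both of its conditions (14a) and (14b), whose joint feasibility must then be analyzed; the assumption $h_w>\ell/2$ enters in that analysis. But the three terms together form the square $\omega^2z^2$, which~\eqref{eq:den} discards whole. The sign of the $\omega^2$ term then depends on $k_v$ and not on $k_p$, and the two gains can be chosen one after the other.
\item For $\ell=0$ the headway bound is due to~\cite{dkp}, and to~\cite{swaroop} for ACC. Estimate~\eqref{eq:den} is a completed-square form of the polynomial inequality behind those results. Our use of it rests on the fact that its margin is a multiple of $\omega^4$, as is the cost~\eqref{eq:num} of the delay.
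\end{itemize}
\end{remark}

\subsection{CACC+ with Communication Delay}
Now let each vehicle use $r\ge1$ predecessors, with the same gains for each. Only the position and velocity of the nearest one are available without delay. With $\ell_1=0$ and $\ell_q=\ell$ for $q\ge2$, the law of~\cite{mpd} is
\begin{align*}
u_i(t)=\sum_{q=1}^r\Big[&k_aa_{i-q}(t-\ell)-k_v\big(v_i(t)-v_{i-q}(t-\ell_q)\big)\\
&-k_p\big(x_i(t)-x_{i-q}(t-\ell_q)\big)\\
&-qk_p\big(d+h_wv_i(t)\big)\Big].
\end{align*}
We use the rescaling of~\cite{dkp,mpd},
\[
(\bar k_a,\bar k_v,\bar k_p)=r(k_a,k_v,k_p),\qquad \bar h_w=\frac{r+1}{2}h_w.
\]
The calculation that gave~\eqref{eq:prop} now gives
\begin{equation}\label{eq:propr}
\delta_i(s)=\sum_{q=1}^rH_q(s;\tau)\delta_{i-q}(s),\qquad i>r,
\end{equation}
where
\begin{align*}
rH_1&=(\bar k_as^2e^{-\ell s}+\bar k_vs+\bar k_p)/\mathcal D_r,\\
rH_q&=e^{-\ell s}(\bar k_as^2+\bar k_vs+\bar k_p)/\mathcal D_r,\qquad 2\le q\le r,\\
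\mathcal D_r&=\tau s^3+s^2+(\bar k_v+\bar h_w\bar k_p)s+\bar k_p.
\end{align*}
The next statement is \cite[Theorem 3.2]{mpd}, with explicit gains added.

\begin{theorem}\label{thm:plus}
Consider the platoon~\eqref{eq:propr}.
\begin{enumerate}[(a)]
\item If~\eqref{eq:crit} holds, then $\bar k_a\in(0,1)$.
\item Let $\bar k_a\in(0,1)$ and
\[
\bar h_w>\bar h_*:=\frac{2(\tau_0+\bar k_a\ell)}{1+\bar k_a}.
\]
Then there are $\bar k_v,\bar k_p>0$ for which \eqref{eq:crit} holds and $\mathcal D_r$ is Hurwitz for all $\tau\in(0,\tau_0]$. One may take any positive gains with
\begin{equation}\label{eq:gainsr}
\bar k_v=\frac{1-\bar k_a}{\bar h_w},\quad
\bar k_a\bar k_p\ell^2\le(1-\bar k_a^2)\Big(1-\frac{\bar h_*}{\bar h_w}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The function $rH_1$ is the CACC transfer function with barred parameters. Theorem~\ref{thm:cacc} therefore gives (a), the existence of the gains, the stability of $\mathcal D_r$, and the bound for $q=1$. For $q\ge2$, the function $rH_q$ has the same modulus on the imaginary axis as the barred CACC transfer function with zero delay. Replacing $\ell$ by $0$ does not increase $\bar h_*$ and makes the left side of the inequality in~\eqref{eq:gainsr} vanish. So Theorem~\ref{thm:cacc}(b) applies again, with the same gains.
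\end{IEEEproof}

\begin{remark}
Theorem 3.2 of~\cite{mpd} is stated without the condition $\bar h_w>\ell/2$, although it is deduced there from a theorem that assumes this condition. The deduction also needs one pair of gains that serves both the delay $\ell$ and the delay $0$. Theorem~\ref{thm:cacc}(b) takes care of both points.
\end{remark}

\section{Numerical Examples}\label{sec:num}
The values below are exact evaluations of~\eqref{eq:gains} and~\eqref{eq:gainsr}, with time measured in seconds.

\subsection{CACC with Communication Delay}
The example of~\cite{mpd} has $\tau_0=0.5$, $\ell=0.1$, $k_a=0.5$ and $h_w=0.75$. Here $h_*=11/15$, and \eqref{eq:gains} gives
\[
k_v=2/3,\qquad 0<k_p\le10/3.
\]
The region obtained in~\cite{mpd} for these data is defined by $k_v+\frac38k_p\ge\frac23$ and $k_v+\frac34k_p\le\frac{15}{22}$. It admits some smaller values of $k_v$, but it requires $k_p\le4/99$.

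For a headway not covered by~\eqref{eq:old}, take $\tau_0=0.1$, $\ell=1$, $k_a=0.1$ and $h_w=0.4<\ell/2$. Then $h_*=4/11<h_w$, and the platoon is robustly string stable for $k_v=9/4$ and $0<k_p\le9/10$.

\subsection{CACC+ with Communication Delay}
The second example of~\cite{mpd} has $r=3$, $\tau_0=0.5$, $\ell=0.1$, $k_a=0.2$ and $h_w=0.4$. Thus $\bar k_a=0.6$, $\bar h_w=0.8$ and $\bar h_*=0.7$. By~\eqref{eq:gainsr}, criterion~\eqref{eq:crit} and internal stability hold for $k_v=1/6$ and $0<k_p\le40/9$.

\section{Conclusion}\label{sec:conc}
We have reproved the CACC and CACC+ theorems of Ma, Pagilla and Darbha for homogeneous platoons with uncertain first-order lag and constant communication delay. With $k_v=(1-k_a)/h_w$, the margin left by the lag and the cost of the delay are both bounded by multiples of $\omega^4$. The headway condition says precisely that the first constant exceeds the second for small $k_p$. As in~\cite{mpd}, this condition is proved to be sufficient; we do not claim that it is necessary when $\ell>0$.

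\end{document}
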